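# Eliminating Sharp Local Minima by Resonance in Generic Equality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **We show that a vanishing additive perturbation can select local minima by their curvature. The model is Nesterov's accelerated flow on the feasible set of a smooth equality constrained problem. The feasible set is assumed regular and connected, and the objective coercive with mild growth bounds. For each Ω > 0 we construct a random high-pass perturbation whose law depends only on Ω and the dimension. For an open and dense set of objectives, if some local minimum has curvature below Ω², then from every feasible initial state the trajectory converges almost surely to such a minimum, however deep or wide the other wells are. A second perturbation needs no threshold and gives convergence in probability to the flattest local minimum, again for an open and dense set of objectives. No state- and problem-independent additive perturbation of the first-order flow has either property, even on a line, and genericity cannot be dropped from the first result. The guarantees are asymptotic and use a very slow schedule.**

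## I. Introduction

Noise is often injected into an optimization algorithm in the hope that it will leave sharp local minima and settle in a flat one. Feng, Zhang and Lavaei [8] studied this question for equality constrained problems by adding a signal $w(t)$ to a projected gradient flow. They proved that a strong biased signal expels the trajectory from a small region of attraction, and that a weak signal leaves it near a strongly stable equilibrium. Both statements are local, and neither says where the trajectory ends. Their experiments show that the frequency of the signal matters, and they list accelerated dynamics as a direction for further work.

The wider literature gives partial answers. Label noise and anticorrelated noise act as curvature regularizers [5], [16], and several algorithms reduce sharpness locally along a manifold of minimizers [1], [4]. Large step sizes make sharp minima unstable [2]. So does the recent continuous flow of Eisen and Dagan [6], which does not guarantee that a flat minimum of a nonconvex problem is reached. Global results exist for other criteria. Annealing ranks minima by value [10], with local geometry entering only among ties [20]. Truncated heavy-tailed noise concentrates the occupation time on the widest basins as the step size tends to zero [19].

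This paper proves global selection by curvature, measured by the largest eigenvalue of the reduced Hessian of the Lagrangian. We first show that the first-order model of [8] cannot achieve this, even on a line (Proposition 1). We then pass to the accelerated flow of [18], in which each local minimum is a weakly damped oscillator. A signal with almost no spectrum in $(-\Omega,\Omega)$ can resonate with the minima of curvature above $\Omega^2$ while barely moving the others.

Under a regularity and growth assumption and a nondegeneracy assumption, one such random signal gives almost sure convergence, from every feasible state, to a minimum of curvature below $\Omega^2$ whenever one exists (Theorem 1). Randomizing $\Omega$ gives convergence in probability to the flattest local minima (Theorem 2). The amplitude of both signals tends to zero, and neither uses information about the objective or the constraints. The conclusions hold for an open and dense set of objectives (Theorem 4). We know of no earlier global result of this kind. Objective values play no role in the selection, and we make no claim of efficiency.

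The physical mechanism is known. Resonant forcing has been used to destroy a chosen attractor [17], and Kedia et al. [13] found numerically that driven spring networks settle in states that respond weakly to the drive. The mathematical difficulty is that a flat minimum is not immune to high-pass forcing, because nonlinear terms can amplify its displacement exponentially in the $L^1$ norm of the signal. We must therefore cross the whole landscape with controls whose $L^1$ norm stays bounded while their amplitude and low-frequency content tend to zero. This is Theorem 3. Its proof borrows the removal of drift by recurrence [11], [14], autoresonant excitation [7], and a two-trajectory argument at saddle points [12].

Section II sets up the model. Section III defines the perturbations and states the main theorems. Section IV proves the controllability result, and Section V deduces convergence. Section VI treats genericity and examples, and Section VII concludes.

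## II. Accelerated Model of Constrained Optimization

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$ has Jacobian $J_g$ and $d=n-m\ge1$. The case $m=0$ is allowed. Let $M$ be the feasible set and let $P=I-J_g^T(J_gJ_g^T)^{-1}J_g$. We write $\operatorname{grad}f=P\nabla f$ and $\operatorname{Hess}f$ for the Riemannian gradient and Hessian on $M$. Critical points and local minima always refer to $f|_M$. At a critical point, $\operatorname{Hess}f$ is the Hessian of the Lagrangian restricted to the tangent space.

**Assumption 1.** *The functions $f$ and $g$ are $C^\infty$, the set $M$ is nonempty and connected, and $J_g$ has full row rank on $M$. The sublevel sets of $f$ in $M$ are compact. For some $p\ge1$, outside a compact subset of $M$,*
$$f^{-p}\le\|\operatorname{grad}f\|\le f^p,\qquad \|\operatorname{Hess}f\|\le f^p .$$

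**Remark 1.** *The growth bounds are vacuous if $M$ is compact. They also hold for polynomial problems with compact sublevel sets, since these have finitely many critical values and positive semialgebraic functions of one variable behave like powers at infinity. In the proofs we normalize $\min_M f=0$.*

**Definition 1.** *The frequency of a local minimum $x^*$ is $\omega(x^*)=\sqrt{\lambda_{\max}(\operatorname{Hess}f(x^*))}$. Given $\Omega>0$, the minimum is flat if $\omega(x^*)<\Omega$ and sharp if $\omega(x^*)>\Omega$.*

The first-order model of [8] is

$$\dot x=-P\nabla f-\alpha J_g^T(J_gJ_g^T)^{-1}g+w(t). \tag{2}$$

**Proposition 1.** *Let $n=2$, $g(x)=x_2$, $0<a<2/(3\sqrt3)$ and*
$$f_\pm(x)=\tfrac{\Omega^2}{2}\left(\tfrac14x_1^4-\tfrac12x_1^2\mp ax_1\right).$$
*Each problem has one flat and one sharp minimum. The flat one has $x_1<0$ for $f_+$ and $x_1>0$ for $f_-$. For any locally integrable random signal $w$, the solutions $x^\pm$ of (2) with a common initial point satisfy*
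$$\mathbb P(x_1^+(t)<0)+\mathbb P(x_1^-(t)>0)\le1\quad\text{for all }t.$$
*The same holds after uniformly $C^2$-small changes of $f_\pm$ that depend only on $x_1$.*

*Proof.* The minima of $f_+$ lie in $(-1,-1/\sqrt3)$ and $(1,\infty)$, and the curvature is $\Omega^2(3x_1^2-1)/2$. The function $f_-$ is the mirror image. Both first coordinates solve $\dot x_1=-f_\pm'(x_1)+w_1$, and $f_+'<f_-'$. Scalar comparison gives $x_1^+\ge x_1^-$, so the two events are disjoint. All these facts survive small changes. □

Thus no such signal finds the flat minimum with probability above $1/2$ in both problems. We turn to the accelerated dynamics

$$\ddot x+\frac rt\dot x+\nabla f(x)+J_g(x)^T\lambda=w(t),\qquad g(x)=0,\qquad t\ge1, \tag{3}$$

where $r>0$ is arbitrary and the multiplier $\lambda(t)$ keeps $x(t)$ feasible. The case $m=0$, $r=3$, $w=0$ is the equation of [18].

The state $z=(x,v)$, with $v=\dot x$, lies in $TM=\{(x,v):x\in M,\ J_g(x)v=0\}\subset\mathbb R^{2n}$. Eliminating $\lambda$ gives

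$$\dot z=F(z)+B(z)w-\frac rt(0,v), \tag{4}$$

where $B(z)w=(0,P(x)w)$ and
$$F(z)=\big(v,\,-P\nabla f-J_g^T(J_gJ_g^T)^{-1}D^2g[v,v]\big).$$
The energy $H=\frac12\|v\|^2+f(x)$ satisfies

$$\dot H=-\frac rt\|v\|^2+\langle v,w\rangle. \tag{5}$$

Hence $\sqrt{2H}$ increases by at most $\int\|w\|$, and solutions are global.

The *free flow* $\Phi_t$ is the flow of $F$. It is Hamiltonian for the canonical symplectic form on $TM$, which is the restriction of
$$\sigma\big((a,b),(a',b')\big)=\langle a,b'\rangle-\langle b,a'\rangle .$$
It therefore preserves $H$, $\sigma$ and the Liouville volume. On a sublevel set of $H$, the Lipschitz constants of $\Phi_t$ and its derivative are at most $Ce^{C|t|}$.

The equilibria of the free flow are the states $z^*=(x^*,0)$ with $x^*$ critical, and the linearization there is $\ddot\xi=-\operatorname{Hess}f(x^*)\xi$. For $\zeta\in T_z(TM)$ we write $\zeta(t)=D\Phi_t(z)\zeta=(\xi(t),\dot\xi(t))$ and call $\xi$ a *variation* along the free trajectory.

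**Definition 2.** *A continuous function $\mathbb R\to\mathbb R^n$ is slow if it is bounded and its distributional Fourier transform is supported in $[-\Omega,\Omega]$.*

By the theorems of Paley–Wiener and Bernstein [3], a slow function $\xi$ extends to an entire function of exponential type at most $\Omega$, and $\|\xi^{(j)}\|_\infty\le\Omega^j\|\xi\|_\infty$.

**Assumption 2** (at $\Omega$). *There is a level $E$ above all critical values of $f$ such that the following hold.*

*(a) All critical points are nondegenerate. At each local minimum, the largest eigenvalue of $\operatorname{Hess}f$ is simple and different from $\Omega^2$.*

*(b) No nonconstant free trajectory $x(\cdot)$ of energy at most $E$ is slow.*

*(c) No nonzero variation along a free trajectory of energy $E$ is slow.*

Conditions (b) and (c) say that nonlinear motion has some overtone above $\Omega$, however faint. Neither integrability nor ergodicity is assumed. Section VI shows that Assumption 2 is generic.

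## III. High-Pass Perturbation and Its Effect on the Dynamics

We measure the low-frequency content of a signal $u$ by $\|K_\Omega*u\|_1$, where
$$K_\Omega(t)=\frac{1-\cos\Omega t}{\pi\Omega t^2},\qquad \hat K_\Omega(\nu)=\Big(1-\frac{|\nu|}\Omega\Big)_+,\qquad\|K_\Omega\|_1=1 .$$
For $k\ge1$, reading $\log$ as $\max\{1,\log\}$, set

$$t_k=2^{2^k},\quad N_k=\lfloor(\log k)^{1/3}\rfloor,\quad\rho_k=(\log\log N_k)^{-1/5},\quad b_k=\sqrt{\log(1/\rho_k)}. \tag{6}$$

Then $b_k\to\infty$, while $\rho_ke^{Cb_k}\to0$ for every $C$.

**Definition 3.** *The set $\mathcal W_k(\Omega)$ of bursts consists of the functions $u:\mathbb R\to N_k^{-1}\mathbb Z^n$ that vanish outside $[0,N_k)$, are constant on each cell $[j/N_k,(j+1)/N_k)$, and satisfy*
$$\|u\|_\infty\le\rho_k,\qquad\|K_\Omega*u\|_1\le\rho_k,\qquad\|u\|_1\le b_k .$$

This set contains $0$, and

$$|\mathcal W_k(\Omega)|\le(2N_k+1)^{nN_k^2}=k^{o(1)}. \tag{7}$$

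Our perturbations have the form $w(t)=\sum_ku_k(t-t_k)$ with independent bursts $u_k$. In particular, $w(t)\to0$.

**Theorem 1.** *Let $u_k$ be uniform on $\mathcal W_k(\Omega)$. Suppose that (1) satisfies Assumptions 1 and 2 and has a flat local minimum. Then, for every $r>0$ and every initial state in $TM$, almost surely the solution of (3) converges to a flat local minimum and $\dot x(t)\to0$.*

For the second perturbation, list the positive rationals as $\Omega_1,\Omega_2,\dots$. For each $i$, with probability $2^{-i-1}k^{-1/(1+\Omega_i)}$, draw $u_k$ uniformly from $\mathcal W_k(\Omega_i)$. With the remaining probability, which is at least $1/2$, set $u_k=0$.

Let $\omega_*$ be the smallest frequency of a local minimum and $X_*$ the set of minima attaining it. Let $\omega_{**}$ be the next larger frequency, or $\infty$ if there is none.

**Theorem 2.** *Suppose that (1) satisfies Assumption 1, and Assumption 2 at some $\Omega\in(\omega_*,\omega_{**})$. Under the second perturbation, for every $r>0$ and every initial state in $TM$, $\operatorname{dist}(x(t),X_*)\to0$ in probability as $t\to\infty$.*

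Assumptions 1 and 2 are in force until the end of Section V. Constants $c,C>0$ may depend on the problem, $\Omega$, $r$ and the initial state. They never depend on $k$, on the bursts, or on the parameter $\rho$ below. The same applies to the meaning of "large $k$".

We begin with the dynamics between bursts. When $w=0$, the function $Y=\langle\operatorname{grad}f,v\rangle$ satisfies

$$\dot Y=\operatorname{Hess}f[v,v]-\|\operatorname{grad}f\|^2-\frac rtY. \tag{8}$$

**Lemma 1.** *For all large $k$, $H(z(t_k))\le E$.*

*Proof.* By (5) and $b_j\le j$, we have $H\le h:=Ck^4$ up to time $t_{k+1}$. Suppose that $H(z(t_{k+1}))>E$. Then $E<H\le h$ on $I=[2t_k,t_k^2]$, where $w=0$ almost everywhere.

The set $\{H\ge E\}$ contains no equilibrium. With Assumption 1, this gives on $I$
$$\|v\|^2+\|\operatorname{grad}f\|^2\ge ch^{-2p},\qquad|Y|\le Ch^{p+1}.$$
Since $\frac rt|Y|\le\frac12\|\operatorname{grad}f\|^2+\frac{r^2}2\|v\|^2$, equation (8) yields $\dot Y\le Ch^p\|v\|^2-ch^{-2p}$.

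Divide by $t$ and integrate over $I$. Integration by parts gives $|\int_I\dot Y/t|\le Ch^{p+1}$, and (5) gives $\int_I\|v\|^2/t\le h/r$. Hence $\log(t_k/2)\le Ch^{3p+1}$. The left side is exponential in $k$ and the right side is polynomial, a contradiction for large $k$. □

For a local minimum $x^*$, let $O_s(x^*)$ be the component of $\{H<f(x^*)+s\}$ containing $z^*$. For any other critical point, let $O_s(x^*)$ be the open ball of radius $s$ about $z^*$ in $TM$.

**Lemma 2.** *For all small $\delta>0$, the sets $O_{2\delta}(x^*)$ have disjoint closures contained in $\{H<E\}$, and the following hold.*

*(i) Let $x^*$ be a local minimum. Then $O_\delta(x^*)=O_{2\delta}(x^*)\cap\{H<f(x^*)+\delta\}$. If $s$ is large, $z(s)\in O_{2\delta}(x^*)$ and $w=0$ on $[s,t)$, then*
$$\|z(t)-z^*\|\le C(s/t)^c\|z(s)-z^*\|.$$

*(ii) Let $x^*$ be any other critical point, $z\in O_\delta(x^*)$ and $\eta>0$ small. There are $z'\in TM$ with $\|z'-z\|\le\eta$ and $s\in[0,C\log(1/\eta)]$ such that $\Phi_sz'\in\partial O_\delta(x^*)$.*

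*(iii) Let $x^*$ be a sharp minimum. There are smooth maps $X:[0,a_0]\times\mathbb R/2\pi\mathbb Z\to M$ and $\nu:[0,a_0]\to(\Omega,\infty)$ such that $X(0,\cdot)=x^*$ and each $t\mapsto X(a,\nu(a)t)$ is a free trajectory. For $a=a_0$ its energy lies in $(f(x^*)+\delta,E)$.*

*Proof.* There are finitely many critical points, so the first assertion is clear.

(i) Take $\delta$ so small that the closure of $O_{2\delta}(x^*)$ lies in a convex chart in which $H$ is strongly convex. This gives the stated identity. It also shows that $e=H-f(x^*)$ is comparable there to $\|z-z^*\|^2$ and to $\|v\|^2+\|\operatorname{grad}f\|^2$. By (5), the trajectory stays in $O_{2\delta}(x^*)$. For a small fixed $\beta>0$ and large $t$, the function $V=e+\beta Y/t$ is comparable to $e$, and
$$\dot V=-\frac rt\|v\|^2+\frac\beta t\big(\operatorname{Hess}f[v,v]-\|\operatorname{grad}f\|^2\big)-\frac{\beta(r+1)}{t^2}Y\le-\frac ctV .$$

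(ii) In a suitable chart, $DF(z^*)=\operatorname{diag}(A_+,A_-)$, where $A_+$ is a nonempty symmetric block with $A_+\succeq\mu I$, $\mu>0$, and $A_-+A_-^T\preceq0$. Take $\delta$ so small that $O_{2\delta}(x^*)$ lies in a convex part of the chart where $\|DF-DF(z^*)\|<\mu/4$.

Let $(\Delta_+,\Delta_-)$ be the difference of two free orbits there, and put $Q=\|\Delta_+\|^2-\|\Delta_-\|^2$. Whenever $Q\ge0$,
$$\dot Q\ge2\mu\|\Delta_+\|^2-\tfrac\mu2(\|\Delta_+\|^2+\|\Delta_-\|^2)\ge\mu Q.$$
Apply this to $z$ and its translate by a vector of length $c\eta$ in the $A_+$ block. If the translate is outside $O_\delta(x^*)$, choose a boundary point between the two and $s=0$. Otherwise $Q(t)\ge c^2\eta^2e^{\mu t}$ until one of the two orbits reaches the boundary. This happens within time $C\log(1/\eta)$.

(iii) This is Lyapunov's center theorem [15]. We recall its proof because we need smoothness at $a=0$. In a chart centered at $z^*$, the rescaled field $F(aq)/a$ and its first integral $(H(aq)-f(x^*))/a^2$ are smooth in $(a,q)$.

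At $a=0$, the top mode is a periodic orbit of frequency $\omega=\omega(x^*)$. Its return map within a level set of the first integral has eigenvalues $e^{\pm2\pi i\omega_j/\omega}$, where $0<\omega_j<\omega$ are the other frequencies. None equals $1$, so the implicit function theorem continues the orbit smoothly to small $a$. Undo the scaling, fix a small $a_0>0$, and then decrease $\delta$. □

Fix such a $\delta$, and let
$$G=\{H\le E\}\setminus\bigcup_{x^*\text{ critical}}O_\delta(x^*).$$
This set is compact and contains no equilibrium. We use Assumption 2(b) only through the following consequence:

$$\text{no free trajectory with initial state in }G\text{ is slow.} \tag{9}$$

## IV. Escaping Sharp Local Minima by Resonance

This section concerns the undamped control system $\dot z=F(z)+B(z)u$. A curve $y(t)\in M$ solves it exactly when

$$P(y)\big(\ddot y+\nabla f(y)-u\big)=0. \tag{10}$$

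Controls are extended by zero to $\mathbb R$. We write $K=K_\Omega$ and $\|u\|_{BV}=\|u\|_1+\operatorname{Var}(u)$, which dominates $\|u\|_\infty$.

Let $S$ consist of two kinds of states: the equilibria at sharp minima, and the states with $H\le E$ that lie in $O_\delta(x^*)$ for no local minimum $x^*$.

**Theorem 3.** *Let $x^\circ$ be a local minimum, and let $z^\dagger\in\partial O_\delta(x^\circ)$ be a state with zero velocity. There is $C_0\ge1$ such that, for all small $\rho>0$, every $z\in S$ can be steered to $z^\dagger$ by a control $u$ on $[0,T]$ with*
$$\|u\|_{BV}\le C_0,\qquad\|u\|_\infty+\|K*u\|_1\le C_0\rho,\qquad T\le\exp(\rho^{-4}).$$

The essential point is that $C_0$ does not depend on $\rho$. Set
$$R=\rho^{-1},\qquad L=\rho^{-2},\qquad\epsilon=\exp(-\rho^{-3}),\qquad\eta=\epsilon^{3/2}.$$
For each fixed $C$ we have $\epsilon^2e^{CL}=o(\eta)$ and $\eta=o(\rho\epsilon)$ as $\rho\to0$.

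**Definition 4.** *A step is a control of duration at most $\epsilon^{-C}$ with $\|u\|_{BV}\le C\epsilon$ and $\|K*u\|_1\le C\rho\epsilon$, for a sufficiently large fixed $C$. Two states are adjacent if each can be steered to the other by a step. They are linked if they are joined by a chain of $O(1/\epsilon)$ successively adjacent states.*

A concatenation of $O(1/\epsilon)$ steps satisfies the bounds of Theorem 3. The first lemma lets us move forward or backward along the free flow at negligible cost.

**Lemma 3.** *Let $H(z)\le E+1$, $|s|=O(\log(1/\epsilon))$, and $z'\in TM$ with $\|z'-\Phi_sz\|\le3\eta$. Then $z$ can be steered to $z'$ in time at most $\epsilon^{-C}$ with $\|u\|_{BV}\le C\eta$.*

*Proof.* We first show that a state $z_0$ of bounded energy can be steered in unit time to any state within $4\eta$ of $\Phi_1z_0$. Add to the free trajectory the cubic polynomial of size $O(\eta)$ that produces the required positions and velocities at both ends. Take the nearest-point projection of this curve onto $M$. The result $y$ has the same end data and is $O(\eta)$-close in $C^3$ to the free trajectory. By (10), it is generated by $u=P(y)(\ddot y+\nabla f(y))$, which is $O(\eta)$ in $C^1[0,1]$.

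Now let $U$ be the ball about $z$ in $TM$ of radius $\eta e^{-C_1(|s|+1)}$, with $C_1$ large. Its volume is at least $\epsilon^C$, and it lies in the compact invariant set $\{H\le E+2\}$. So at most $\epsilon^{-C}$ of the sets $\Phi_{j(|s|+2)}U$, $j\ge0$, can be pairwise disjoint. It follows that there are $z_1\in U$ and $T\in[|s|+2,\epsilon^{-C}]$ with $\Phi_Tz_1\in U$. By the choice of radius,
$$\|\Phi_1z_1-\Phi_1z\|\le\eta,\qquad\|\Phi_{T+s}z_1-z'\|\le4\eta .$$
Steer from $z$ to $\Phi_1z_1$, follow the free flow to $\Phi_{T+s-1}z_1$, and steer to $z'$. □

Let $\mathcal P$ be the convex symmetric set of functions $u$ supported in $[-L,L]$ with $\|u\|_{BV}\le1$ and $\|K*u\|_1\le\rho$. Define
$$A_zu=\int D\Phi_t(z)^{-1}B(\Phi_tz)\,u(t)\,dt\in T_z(TM).$$
Let $v(t)$ be the velocity along the free orbit of $z$, and let $\xi$ be the variation generated by $\zeta$. Invariance of $\sigma$ and $H$ gives

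$$\sigma(\zeta,A_zu)=\int\langle\xi,u\rangle\,dt,\qquad DH(z)A_zu=\int\langle v,u\rangle\,dt . \tag{11}$$

**Lemma 4.** *If $H(z)\le E$, $u\in\mathcal P$, $z'\in TM$ and $\|z'-z-\epsilon A_zu\|\le\eta$, then $z$ and $z'$ are adjacent.*

*Proof.* Move from $z$ to $\Phi_{-L}z$ by Lemma 3, and apply $\epsilon u$ on $[-L,L]$. The energy stays below $E+1$. The curve $\tilde z(t)=\Phi_{-t}z(t)$ starts at $z$ and satisfies
$$\dot{\tilde z}=\epsilon\,D\Phi_t(\tilde z)^{-1}B(\Phi_t\tilde z)\,u(t).$$
The matrix on the right has norm and Lipschitz constant in $\tilde z$ at most $e^{CL}$. Therefore $\tilde z(L)=z+\epsilon A_zu+O(\epsilon^2e^{CL})$. Lemma 3 with $s=-L$ now steers $z(L)$ to $z'$. The three pieces together form a step.

For the reverse step, start from $z'$ and use $-u$, noting that $\|A_{z'}u-A_zu\|\le\epsilon e^{CL}$. □

Call a real Schwartz function $\psi:\mathbb R\to\mathbb R^n$ a *probe* if $\hat\psi$ has compact support disjoint from $[-\Omega,\Omega]$. A bounded continuous function that is not slow has positive inner product with some probe. Since $K*\psi=0$,
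$$\|K*(\psi1_{[-R,R]})\|_1\le\int_{|t|>R}\|\psi\|\le\rho\int|t|\,\|\psi\| .$$
Hence, for a finite family of probes, there is $c>0$ independent of $\rho$ such that

$$c\,(\psi1_{[-R,R]})(\cdot-s)\in\mathcal P\qquad\text{whenever }|s|\le L-R. \tag{12}$$

The next lemma gives control in every direction on $\Sigma=\{H=E\}$, uniformly in $\rho$. Variations may grow exponentially, so the tails of a probe cannot simply be ignored. The proof shows that a variation either has a long window of controlled size, where a probe detects it, or becomes so large that a tiny unfiltered pulse detects it.

**Lemma 5.** *There is $c_0>0$ such that, for small $\rho$, each $z\in\Sigma$ is adjacent to every $z'\in TM$ with $\|z'-z\|\le c_0\epsilon$.*

*Proof.* For $0<\tau\le\infty$, let $\Gamma_\tau$ be the set of pairs $(z,\zeta)$ with $z\in\Sigma$, $\zeta\in T_z(TM)$, $\|\zeta\|=1$, and $\|\zeta(t)\|\le2$ for all real $|t|\le\tau$. These compact sets decrease to $\Gamma_\infty$.

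By Assumption 2(c), each point of $\Gamma_\infty$ has a probe $\psi$ with $\int\langle\xi,\psi\rangle>3$. Choose $\tau_0$ with $2\int_{|t|>\tau_0}\|\psi\|<1$. Then $\int_{-\tau_0}^{\tau_0}\langle\xi,\psi\rangle>2$, which is an open condition on $(z,\zeta)$. Finitely many of these open sets cover $\Gamma_\infty$, and hence cover $\Gamma_R$ for large $R$. So there is a fixed finite family of probes with

$$\max_\psi\int_{-R}^R\langle\xi,\psi\rangle\,dt>1\qquad\text{on }\Gamma_R. \tag{13}$$

Take any $z\in\Sigma$ and any unit $\zeta\in T_z(TM)$. We claim that $\int\langle\xi,u\rangle\ge c$ for some $u\in\mathcal P$.

Put $s_0=0$ and $J=\lceil\log_2(1/\rho)\rceil$. For $j<J$, choose if possible a time $s_{j+1}$ with
$$|s_{j+1}-s_j|\le R,\qquad\|\zeta(s_{j+1})\|>2\|\zeta(s_j)\|.$$
For small $\rho$, all these times satisfy $|s_j|\le JR\le L-R$.

If the choice is impossible at some $j<J$, then $\big(\Phi_{s_j}z,\ \zeta(s_j)/\|\zeta(s_j)\|\big)\in\Gamma_R$. Since $\|\zeta(s_j)\|\ge1$, the claim follows from (12) and (13).

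Otherwise $\|\zeta(s_J)\|\ge1/\rho$. For a small fixed $c'>0$, the function
$$u=c'\rho\,\frac{\xi\,1_{[s_J,s_J+1]}}{\|\zeta(s_J)\|}$$
has $\|u\|_{BV}\le\rho$ and so belongs to $\mathcal P$. A nonzero variation cannot vanish on an interval, so compactness of $\Sigma$ gives $\int_s^{s+1}\|\xi\|^2\ge c\|\zeta(s)\|^2$ for every $s$. Thus $\int\langle\xi,u\rangle\ge cc'\rho\|\zeta(s_J)\|\ge cc'$, and the claim holds again.

Every linear functional of norm one on $T_z(TM)$ equals $\sigma(\zeta,\cdot)$ for some $\zeta$ with $\|\zeta\|\ge1$. By (11) and the claim, the convex set $A_z\mathcal P$ has support function at least $c$ in every direction. It therefore contains a centered ball of fixed radius $c_0$. If $\|z'-z\|\le c_0\epsilon$, then $z'-z$ is within $O(\epsilon^2)$ of its projection onto $T_z(TM)$, and Lemma 4 applies. □

**Lemma 6.** *Every state in $G$, and every state in $O_\delta(x^*)$ for a critical point $x^*$ that is not a local minimum, is linked to a point of $\Sigma$.*

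*Proof.* By Lemmas 2(ii) and 3, a state of the second kind is adjacent to a state in $\partial O_\delta(x^*)\subset G$ whose energy differs from its own by $O(\eta)$. It remains to treat $z\in G$.

The velocity along the free orbit of $z$ is not slow. Otherwise the position would be slow as well, contrary to (9). Hence $\int\langle v,\psi\rangle>0$ for some probe. Velocities are uniformly bounded, so this integral is continuous in $z$, and its tails are uniformly small. By compactness of $G$, together with (11) and (12), each $z\in G$ has a $u\in\mathcal P$ with $DH(z)A_zu\ge c$. Scaling $u$ down, we arrange $DH(z)A_zu=c_1$ for a small constant $c_1$ chosen below.

Let $z'$ be the point of $TM$ nearest to $z+\epsilon A_zu$. By Lemma 4 it is adjacent to $z$, and
$$\|z'-z\|=o(1),\qquad H(z')=H(z)+c_1\epsilon+O(\eta).$$
The state $z'$ cannot lie in $O_\delta(x^*)$ for a local minimum $x^*$. If it did, then $z\in O_{2\delta}(x^*)$ and $H(z)<H(z')$, so Lemma 2(i) would give $z\in O_\delta(x^*)$. If $z'$ lies in the neighborhood $O_\delta$ of another critical point, return to $G$ as in the first paragraph.

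Each round raises the energy by an amount between $c_1\epsilon/2$ and $2c_1\epsilon$. After $O(1/\epsilon)$ rounds, the energy lies in $[E,E+2c_1\epsilon]$. Since $E$ is a regular value of $H$, the state is then within $Cc_1\epsilon$ of $\Sigma$. Choose $c_1$ with $Cc_1\le c_0$ and apply Lemma 5. □

The rate of energy gain in Lemma 6 degenerates near a minimum. To leave a sharp minimum, we instead follow the periodic orbits of its stiffest mode.

**Lemma 7.** *The equilibrium at a sharp minimum can be steered into $G$ in time $1/\epsilon$ with $\|u\|_{BV}\le C$, $\|u\|_\infty\le C\epsilon$ and $\|K*u\|_1\le\rho$.*

*Proof.* Take $X$ and $\nu$ from Lemma 2(iii). Let $a:[0,1]\to[0,a_0]$ be smooth, equal to $0$ near $0$ and to $a_0$ near $1$. For $0\le t\le1/\epsilon$, put
$$\theta(t)=\int_0^t\nu(a(\epsilon s))\,ds,\qquad y(t)=X(a(\epsilon t),\theta(t)),\qquad u=\ddot y-\nu^2X_{\theta\theta}.$$
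Since $P(X)(\nu^2X_{\theta\theta}+\nabla f(X))=0$, equation (10) holds. The curve starts at the equilibrium and ends on the orbit $a=a_0$. That orbit lies in $G$, because $a_0$ is small and its energy exceeds $f(x^*)+\delta$.

Differentiation gives
$$u=\epsilon a'\,(2\nu X_{a\theta}+\nu'X_\theta)+\epsilon^2\,(a''X_a+a'^2X_{aa}).$$
Both $u$ and $\dot u$ are $O(\epsilon)$, which proves the first two bounds. Moreover, the leading term is a $\theta$-derivative and so has zero mean in $\theta$.

Divide $[0,1/\epsilon]$ into $O(\epsilon^{-2/3})$ intervals $I$ of length at most $\epsilon^{-1/3}$. On each, $\theta$ differs from its tangent line at the left end by $O(\epsilon^{1/3})$. Thus $u=\epsilon\varphi_I+O(\epsilon^{4/3})$ on $I$. Here $\varphi_I$ is a uniformly bounded periodic function with zero mean and fundamental frequency above $\Omega$, so $K*\varphi_I=0$.

We estimate $K*(\varphi_I1_I)$ directly outside $I$, and use $K*(\varphi_I1_I)=-K*(\varphi_I1_{I^c})$ inside $I$. This gives
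$$\|K*(\varphi_I1_I)\|_1\le2\|\varphi_I\|_\infty\int K(t)\min\{|t|,|I|\}\,dt\le C\log(1/\epsilon).$$
Summing over $I$ yields $\|K*u\|_1\le C\epsilon^{1/3}\log(1/\epsilon)\le\rho$. □

*Proof of Theorem 3.* Let $\iota(x,v)=(x,-v)$. If $u$ steers $z$ to $z'$, then its time reversal steers $\iota z'$ to $\iota z$. Since $K$ is even, $\iota$ preserves adjacency.

The set $\{x\in M:f(x)\le E\}$ is a deformation retract of $M$, because no critical value is at least $E$. It is therefore connected. The compact quotient $\Sigma/\iota$ maps onto it with connected fibers, so $\Sigma/\iota$ is connected. Consequently $\Sigma=\Sigma_0\cup\iota\Sigma_0$ for any component $\Sigma_0$ of $\Sigma$.

By Lemma 6, the state $z^\dagger\in G$ is linked to a point of some component $\Sigma_0$. Since $\iota z^\dagger=z^\dagger$, it is also linked to a point of $\iota\Sigma_0$. Each component is a compact connected manifold, so Lemma 5 links any two of its points. Hence $z^\dagger$ is linked to every point of $\Sigma$.

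By Lemma 6, it is then linked to every point of $S$ other than the sharp equilibria. For those, first apply Lemma 7. Concatenating the controls gives the stated norm bounds, with $T\le\epsilon^{-C}\le\exp(\rho^{-4})$. □

## V. Attraction to Flat Local Minima

We return to the damped dynamics (4). Say that the trajectory is *parked* at a local minimum $x^*$ at stage $k$ if $\|z(t_k)-z^*\|\le1/k$. Since $t_{k+1}=t_k^2$, Lemma 2(i) gives the following for large $k$.

**(P)** If $z(s)\in O_{2\delta}(x^*)$ for some $s\in[t_k,2t_k]$ and $w=0$ on $[s,t_{k+1})$, then the trajectory is parked at $x^*$ at stage $k+1$.

The next result shows that no admissible burst dislodges a trajectory parked at a flat minimum.

**Proposition 2.** *Let $x^*$ be a local minimum and $\Omega'>\omega(x^*)$. Suppose that $k$ is large, the trajectory is parked at $x^*$ at stage $k$, and $u_k\in\mathcal W_k(\tilde\Omega)$ for some $\tilde\Omega\ge\Omega'$. Then it is parked at $x^*$ at stage $k+1$, and*
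$$\sup_{t_k\le t\le t_{k+1}}\|z(t)-z^*\|\le C\rho_ke^{Cb_k}.$$
*The constants may depend on $\Omega'$ but not on $\tilde\Omega$.*

*Proof.* Write $u=u_k(\cdot-t_k)$. Use a chart $q$ centered at $z^*$, and let $A=DF(0)$. The eigenvalues of $A$ lie in $i[-\omega(x^*),\omega(x^*)]$.

Choose a real even Schwartz function $\kappa$ such that $\hat\kappa=1$ near $[-\omega(x^*),\omega(x^*)]$ and $\hat\kappa$ is supported in $(-\Omega',\Omega')$. The functions $\hat\kappa/\hat K_{\tilde\Omega}$, extended by zero, are bounded in the Sobolev space $H^1(\mathbb R)$ uniformly in $\tilde\Omega\ge\Omega'$. Their inverse Fourier transforms are therefore bounded in $L^1$, and
$$\|\kappa*u\|_1\le C\|K_{\tilde\Omega}*u\|_1\le C\rho_k .$$

Define $\Psi$ by $\hat\Psi(\nu)=(1-\hat\kappa(\nu))(i\nu I-A)^{-1}B(0)$. This function is smooth and belongs to $H^1$, so $\Psi\in L^1$. The corrector $y=\Psi*u$ satisfies
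$$\dot y=Ay+B(0)(u-\kappa*u),\qquad\|y\|_\infty\le C\rho_k,\qquad\|y\|_1\le Cb_k .$$

Let $\tilde q=q-y$. While the trajectory stays in the chart,
$$\dot{\tilde q}-F(\tilde q)=[F(\tilde q+y)-F(\tilde q)-Ay]+[B(q)-B(0)]u+B(0)\,\kappa*u+O(\|q\|/t).$$
The norm of the right side is at most
$$C(\|\tilde q\|+\rho_k)\big(\|y\|+\|u\|+1/t\big)+C\|\kappa*u\| .$$

Put $\phi=(H(\tilde q)-f(x^*)+\rho_k^2)^{1/2}$, which is comparable to $\|\tilde q\|+\rho_k$. Since $DH\cdot F=0$ and $\|DH(\tilde q)\|\le C\|\tilde q\|$,
$$\dot\phi\le C\phi\,\big(\|y\|+\|u\|+1/t\big)+C\|\kappa*u\| .$$
We have $\phi(t_k)\le C\rho_k$ and $N_k\le t_k$. Grönwall's inequality gives $\phi\le C\rho_ke^{Cb_k}$ on $[t_k,t_k+N_k]$. This bound tends to zero, so the trajectory stays in the chart and in $O_{2\delta}(x^*)$. Lemma 2(i) and (P) cover the rest of the stage. □

**Lemma 8.** *Suppose that a flat minimum exists. For large $k$, whatever the history up to time $t_k$, there are $u_k\in\mathcal W_k(\Omega)$ and $u_{k+1}\in\mathcal W_{k+1}(\Omega)$, at least one of them zero, that leave the trajectory parked at a flat minimum at stage $k+2$.*

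*Proof.* Fix a flat minimum $x^\circ$. We first show that if $z(t_k)$ is within $1/k$ of a point $z\in S$, then one burst parks the trajectory at $x^\circ$.

Apply Theorem 3 to $z$ with $\rho=\rho_k/(2C_0)$. By (6),
$$T\le\exp\big(C(\log\log N_k)^{4/5}\big)=o(\log N_k).$$
Define $u_k$ on each cell contained in $[0,T]$ by sampling $u$ and rounding its coordinates toward zero to multiples of $1/N_k$. Set $u_k=0$ elsewhere. Then
$$\|u_k\|_\infty\le\|u\|_\infty,\qquad\|u_k-u\|_1\le C(T+1)/N_k=o(\rho_k).$$
Since $b_k\to\infty$, we get $u_k\in\mathcal W_k(\Omega)$ for large $k$.

The undamped reference trajectory stays in a fixed compact set, because $\|u\|_1\le C_0$. Grönwall's inequality gives
$$\|z(t_k+T)-z^\dagger\|\le Ce^{CT}\Big(\frac1k+\frac{T+1}{N_k}+\frac{T}{t_k}\Big)\le N_k^{-1+o(1)} .$$
Thus $z(t_k+T)\in O_{2\delta}(x^\circ)$, and (P) applies.

By Lemma 1, $H(z(t_k))\le E$, so there are three cases.

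1. If $z(t_k)\in O_\delta(x^*)$ for a flat minimum $x^*$, use two zero bursts.
2. If $z(t_k)\in O_\delta(x^*)$ for a sharp minimum $x^*$, a zero burst parks the trajectory at $x^*$. Then use the burst constructed above at stage $k+1$.
3. Otherwise $z(t_k)\in S$. Use the burst constructed above, followed by a zero burst. □

*Proof of Theorem 1.* By (7) and Lemma 8, for large $k$ the conditional probability, given the past at time $t_k$, of being parked at a flat minimum at stage $k+2$ is at least $k^{-1/2}$. These bounds have a divergent sum over even $k$. So, almost surely, the trajectory is parked at a flat minimum $x^*$ at some stage large enough for Proposition 2 to apply with $\Omega'=\Omega$. It then remains parked at $x^*$ at every later stage. Since $\rho_ke^{Cb_k}\to0$, we obtain $z(t)\to(x^*,0)$. □

*Proof of Theorem 2.* Assumption 2 remains true when $\Omega$ is decreased within $(\omega_*,\omega_{**})$. We may therefore take $\Omega=\Omega_i$ for some $i$. The flat minima are then exactly the points of $X_*$. Choose $\Omega'\in(\omega_*,\Omega)$ and exponents
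$$\frac1{1+\Omega}<\beta_1<\beta_2=\frac1{1+\Omega'}<1 .$$
Let $\pi_k$ be the probability that the trajectory is not parked at a point of $X_*$ at stage $k$.

A zero burst has probability at least $1/2$. By (7), the pair of bursts in Lemma 8 therefore has probability at least $k^{-\beta_1}$ for large $k$. On the other hand, a threshold below $\Omega'$ is drawn at stage $k$ with probability at most $k^{-\beta_2}$. By Proposition 2, no other draw can dislodge a trajectory parked in $X_*$. Hence, for large $k$,
$$\pi_{k+2}\le(1-k^{-\beta_1})\,\pi_k+2k^{-\beta_2}.$$

For any $\varepsilon>0$ and all large $k$, this gives $\pi_{k+2}-\varepsilon\le(1-k^{-\beta_1})(\pi_k-\varepsilon)$. Since $\beta_1<1$, it follows that $\pi_k\to0$.

Finally, Proposition 2 shows that, with probability at least $1-\pi_k-k^{-\beta_2}$, we have $\operatorname{dist}(x(t),X_*)\le C\rho_ke^{Cb_k}$ throughout $[t_k,t_{k+1}]$. □

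## VI. Genericity and Examples

Fix the constraint $g$. The dynamics (3) depend on $f$ only through $f|_M$. Let $\mathcal F\subset C^\infty(M)$ be the set of objectives satisfying Assumption 1. We give it the Whitney $C^\infty$ topology, which is the usual one when $M$ is compact.

The set $\mathcal F$ is open. Indeed, Assumption 1 survives the addition of any $h$ with $|h|\le1$, $\|\operatorname{Hess}h\|\le1$, and $\|\operatorname{grad}h\|\le\frac12\|\operatorname{grad}f\|$ outside a compact set. Since $C^\infty(M)$ is a Baire space [9], so is $\mathcal F$.

**Theorem 4.** *For every $\Omega>0$, Assumption 2 holds on a residual subset of $\mathcal F$. There is an open and dense subset of $\mathcal F$ on which the conclusion of Theorem 1 holds whenever a flat minimum exists, and the conclusion of Theorem 2 holds with $X_*$ a single point.*

*Proof.* *Density.* Morse functions are open and dense in $\mathcal F$. By adding small localized quadratic forms at the minima, we can make the top eigenvalues simple, pairwise distinct and different from $\Omega^2$. These properties are open.

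For $a\in\mathbb Q^n$ and an integer $\ell\ge1$, let $\mathcal B_{a,\ell}$ be the set of $f\in\mathcal F$ that have a free trajectory and a variation with
$$\|z(0)\|\le\ell,\qquad|\langle a,\dot x(0)\rangle|\ge1/\ell,\qquad|\langle a,\xi(0)\rangle|\ge1/\ell,$$
and $\|\xi^{(j)}(t)\|\le\ell^{j+1}$ for all $j\ge0$ and $t\in[0,1]$. The initial data range over a compact set. So $\mathcal B_{a,\ell}$ is closed under local $C^\infty$ convergence, and hence closed in $\mathcal F$.

Suppose that (b) or (c) of Assumption 2 fails for some threshold and some level. Then a nonconstant free trajectory carries a nonzero slow variation, since $\dot x$ is itself a variation. That variation is analytic, so after a time shift both $\dot x(0)$ and $\xi(0)$ are nonzero. By Bernstein's inequality, $f$ belongs to some $\mathcal B_{a,\ell}$. It therefore suffices to show that each $\mathcal B_{a,\ell}$ has empty interior.

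Fix $f\in\mathcal F$ and $j\ge4$. For objectives uniformly within $1$ of $f$, all free trajectories with $\|z(0)\|\le\ell$ stay in one compact set. Let $\chi$ be a compactly supported cutoff equal to $1$ near that set, and put
$$h_\mu(x)=\mu^{1/2-j}\chi(x)\sin(\mu\langle a,x\rangle).$$
Then $h_\mu\to0$ in $C^{j-1}$ as $\mu\to\infty$.

Suppose that $f+h_\mu\in\mathcal B_{a,\ell}$. Differentiate the variational equation $j-2$ times. Only one term contains a $j$th derivative of the objective, so on $[0,1]$
$$\xi^{(j)}=-\mu^{1/2}\sin^{(j)}(\mu\langle a,x\rangle)\,\langle a,\dot x\rangle^{j-2}\langle a,\xi\rangle\,P(x)a+O(1),$$
uniformly in $\mu$.

On an interval $[0,\tau]$ independent of $\mu$, both $|\langle a,\dot x\rangle|$ and $|\langle a,\xi\rangle|$ are at least $1/(2\ell)$. Hence $\|P(x)a\|\ge|\langle a,\dot x\rangle|/\|\dot x\|$ is bounded below there as well. For large $\mu$, the phase $\mu\langle a,x\rangle$ runs through a full period on this interval. At some time, therefore, $\|\xi^{(j)}\|\ge c\mu^{1/2}-C>\ell^{j+1}$, a contradiction. Since $j$ is arbitrary, $\mathcal B_{a,\ell}$ has empty interior.

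*Openness.* Let $f$ lie in the residual set just constructed. Consider either the given $\Omega$ or a rational threshold in $(\omega_*,\omega_{**})$, and fix $E$ and $\delta$. Nearby objectives satisfy Assumption 2(a) and have all their critical values below $E$. The ordering of their frequencies, among themselves and relative to the threshold, is unchanged.

Lemma 2 holds for these objectives with the same $\delta$. Indeed, parts (i) and (ii) use only strict inequalities on compact sets. The periodic orbits in part (iii) persist by the implicit function theorem, with the objective as a parameter.

We claim that (9) and Assumption 2(c) also persist. All the trajectories involved lie in a fixed compact set, so it suffices to consider a sequence of nearby objectives converging to $f$ in $C^\infty$ on that set. We use the fact that a uniformly bounded, locally uniform limit of slow functions is slow.

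If (9) failed along the sequence, a subsequence of the slow trajectories would converge to a slow free trajectory of $f$. Its initial state would not be an equilibrium, contrary to Assumption 2(b).

If (c) failed, shift time and rescale each slow variation so that $\|\zeta(0)\|=1$ and $\sup_t\|\zeta(t)\|\le2$. A subsequence would converge to a nonzero slow variation for $f$ at energy $E$, again a contradiction.

The proofs of Theorems 1 and 2 use (b) only through (9). They therefore apply throughout a neighborhood of $f$, and the union of these neighborhoods is open and dense. □

**Example 1.** *Let $M$ be a line, and let $f|_M$ be a coercive polynomial of degree $D\ge4$. Then (b) and (c) hold at every $\Omega$, for a suitable $E$.*

*Indeed, a slow solution of $\ddot x=-f'(x)$ is entire of some finite exponential type $\tau$, and the equation gives $(D-1)\tau\le\tau$. So $\tau=0$, and Bernstein's inequality makes $x$ constant. Next, the period of the free orbit of energy $E$ tends to zero as $E\to\infty$, so we may choose a large $E$ at which the period has nonzero derivative. At that level the only bounded variations are multiples of $\dot x$, which is not slow.*

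*In particular, Theorems 1 and 2 apply to both problems of Proposition 1. There the accelerated dynamics converge to the flat minimum, although the sharp one is deeper.*

In higher dimension, some nondegeneracy is unavoidable, whatever the perturbation.

**Proposition 3.** *Let $n=2$ and $m=0$. No locally integrable random signal gives the conclusion of Theorem 1 for every problem that satisfies Assumption 1 and has a flat minimum.*

*Proof.* Suppose that $w$ is such a signal. Take $0<\mu<\Omega^2<\Lambda$, and start at rest at the origin. For the objective $\mu\|x\|^2/2$, the trajectory converges almost surely. So, for some $\ell$, the event $\sup_t|x_2(t)|<\ell$ has positive probability.

Now modify $(\Lambda x_1^2+\mu x_2^2)/2$ on a compact set outside the strip $|x_2|\le\ell$ so as to create a flat minimum. Inside the strip, the equation for $x_2$ is the same as before. On the event above, the trajectory never leaves the strip, whose only critical point is sharp. □

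## VII. Conclusion

For generic problems satisfying Assumption 1, momentum turns the frequency content of an additive perturbation into a global test of curvature. A vanishing high-pass signal eliminates all minima above a chosen curvature, provided that one below it exists. A randomized threshold selects the flattest local minimum in probability. The first-order model admits no such signal, even on a line.

The schedule (6) was chosen to make one law work for all generic problems, and it is far too slow for computation. It remains open whether stationary high-pass Gaussian noise with polynomially decaying amplitude has the same effect, and which rates are possible for discrete-time algorithms.
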